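# Sharp Efficiency Bounds for Private One-Posterior Sampling of a Gaussian Mean with Regular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** One draw from a generalised posterior with a bounded loss is differentially private. Jewson, Ghalebikesabi and Holmes obtain such a loss from the β-divergence and leave open what other divergences can achieve. We answer this for the mean of $N(\theta,vI_d)$, with $v\in[1,\kappa]$, under $(\epsilon,0)$-differential privacy. We allow any parameter space, prior and post-processing, and any additive loss that is *regular*: Lipschitz in the data, with gradients in a fixed compact set. Relative to the sample mean, the smallest worst-case asymptotic variance is of order $1+(\sqrt d+d\log\kappa)/\epsilon$. We find the leading constant as $d\to\infty$ or $\kappa\to\infty$, and attain it with a bias-corrected clipped log-likelihood. The best tuned β-divergence loses a factor of order $\sqrt d$ when the variance is known, and a factor tending to $e$ as $\kappa\to\infty$. For $\sqrt\epsilon$-Lipschitz losses and means in a sufficiently large cube, we also find the sample complexity up to logarithms. It grows as $d^{3/2}$ with known variance, and as $d^2$ when the variance is only known within a factor of two.

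## 1 Introduction

Releasing a statistical estimate can expose the individuals whose records produced it. Differential privacy (DP) limits this exposure by requiring that no single record changes the law of the release by much.

**Definition 1** (Differential privacy [2]). A randomised output $Z(x)$ is $(\epsilon,0)$-DP if $P(Z(x)\in B)\le e^\epsilon P(Z(x')\in B)$ for all events $B$ and all data sets $x,x'$ of size $n$ that differ in one record.

One-posterior sampling (OPS) [4, 5] uses the randomness already present in Bayesian inference. Given a prior $\Pi$ and a loss $\ell$, it releases one draw from the generalised posterior [6]

$$\Pi(dz\mid x)\propto \exp\Big\{-\sum_{i=1}^n\ell(x_i,z)\Big\}\,\Pi(dz).\tag{1}$$

The draw is $(\epsilon,0)$-DP if changing a record changes the loss by at most $\epsilon/2$ [3]. The Gaussian log-likelihood fails this requirement. Jewson, Ghalebikesabi and Holmes [1] showed that the β-divergence loss meets it once the variance is bounded below, and they derived the asymptotic variance of the resulting βD-Bayes estimator. They suggest investigating other divergences, and dividing the budget between several draws.

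We ask how much either change can gain. Our model is

$$X_1,\dots,X_n\overset{\rm iid}\sim N(\theta,vI_d),\qquad \theta\in\mathbb R^d,\quad v\in[1,\kappa].$$

For $d=1$ this is the Gaussian example of [1] with a constant mean function, in units where the smallest variance is one. We define the *inefficiency* of estimators $\hat\theta_n$ by

$$\rho(\theta,v)=\lim_{T\to\infty}\limsup_{n\to\infty}E_{\theta,v}\min\Big\{T,\frac{n|\hat\theta_n-\theta|^2}{dv}\Big\},\qquad \rho=\sup_{\theta,v}\rho(\theta,v).$$

If $\sqrt n(\hat\theta_n-\theta)\Rightarrow N(0,\Sigma)$, then $\rho(\theta,v)=\operatorname{tr}\Sigma/(dv)$. Thus $\rho$ is the factor by which the sample must grow to match the sample mean. Writing $g_d$ for the $\chi^2_d$ density, put

$$c_d=\frac1{g_d(d)}\sim2\sqrt{\pi d},\qquad \Lambda=\max\{c_d,\ d\log\kappa\}.$$

**Contributions.**

- Every $(\epsilon,0)$-DP posterior draw with a regular loss (Conditions 1 and 2) has $\rho\ge1+\Lambda/\epsilon$, however it is post-processed. An unknown variance therefore costs a factor of order $\sqrt d$, although it costs nothing without privacy.
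- A clipped log-likelihood is within a factor of six of this bound for all $d,\kappa,\epsilon$. It attains the leading constant as $d\to\infty$ or $\kappa\to\infty$.
- We compute the gap between βD-Bayes and the optimum (Table 1).
- For Lipschitz losses we prove a lower bound at every $n$. For $\sqrt\epsilon$-Lipschitz losses it separates OPS polynomially in $d$ from general private estimation.

## 2 Background and related work

**Efficiency of a given posterior.** A draw from a posterior at temperature $T$ has inefficiency $1+T$ [4, 7]. Awan et al. [8] prove a central limit theorem for the exponential mechanism with smooth, strongly convex objectives. They observe that its noise is not negligible, and ask which objectives avoid this. Proposition 1 of [1] gives the limit law for βD-Bayes, and Chen, Cho and Awan [9] build confidence regions from the asymptotics of the exponential mechanism. Such limit laws are expressed through the Hessian of a chosen loss. They do not say how large that Hessian can be made at a given budget. We know of no published bound that does so for this model.

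**Other private estimators.** The obstruction is specific to (1). Clipping each coordinate at $\pm\log n$ and adding Laplace noise to the average gives $\rho=1$; see Smith [10] for a general result. With bounded covariance, pure DP mean estimation needs a sample that is only nearly linear in $d$ [11]. Non-additive objectives [12] and adaptively iterated sampling [13] fall outside our setting. So do the approximate and Rényi privacy guarantees for posteriors in [14, 15].

**Table 1.** Leading term of the best inefficiency as $d\to\infty$, for fixed $\epsilon$ and $\kappa$.

| Class of $(\epsilon,0)$-DP estimators | Known variance | $\kappa>1$ |
|---|---|---|
| βD-Bayes, optimally tuned (Proposition 1) | $e\,d/\epsilon$ | $e\,d(1+\log\kappa)/\epsilon$ |
| OPS with any regular loss (Corollary 1) | $2\sqrt{\pi d}/\epsilon$ | $d\log\kappa/\epsilon$ |
| Unrestricted | $1$ | $1$ |

**Losses and techniques.** Our loss belongs to the family of Eguchi and Kano [16], which also contains the β-divergence loss [17]. What we add is its calibration and its optimality under privacy. Bounded proper scores have been optimised for incentive purposes in [18, 19].

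The lower bound combines the van Trees inequality [20] with Stam's device of averaging two scores [21]. It uses the heat equation much as de Bruijn's identity does. One step relates generalisation error to a symmetrised divergence, as in [22]. The upper bounds follow standard arguments for quasi-posteriors [23] and fractional posteriors [24].

## 3 The efficiency of one-posterior sampling

**A lower bound for all regular losses.** In (1), $z$ may range over any measurable space. We assume that $\ell$ is jointly measurable and that the normalising constant is finite. An *OPS estimator* is any function, possibly randomised, of one exact draw $Z$. The space, prior, loss and function may all depend on $n$.

**Condition 1** (Lipschitz loss). There is $G<\infty$ such that $x\mapsto\ell_n(x,z)$ is $G$-Lipschitz for all $n$ and $z$.

**Condition 2** (Compact gradients). The gradients $\nabla_x\ell_n(\cdot,z)$, over all $n$ and $z$, form a relatively compact subset of $L^2(N(0,I_d))$.

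We call losses satisfying both conditions *regular*. By the Arzelà–Ascoli theorem, uniformly bounded first and second derivatives in the data suffice. We assume no smoothness in $z$, no Fisher consistency and no Gaussian limit for the posterior.

**Theorem 1** (Lower bound). *Suppose that Conditions 1 and 2 hold and that the draw from (1) is $(\epsilon,0)$-DP for every $n$. Let an OPS estimator satisfy $\rho(\theta,v)\le r(v)$ for all $\theta\in\mathbb R^d$ and $v\in[1,\kappa]$, where $r$ is measurable. Then*

$$r(v)\ge1+\frac{c_d}\epsilon\quad\text{for every }v,\qquad\text{and}\qquad\int_1^\kappa\frac{d}{r(v)-1}\,\frac{\mathrm dv}{v}\le\epsilon.\tag{2}$$

*In particular, $\rho\ge1+\Lambda/\epsilon$.*

Here $\epsilon$ is the actual privacy level of the draw, so a tighter privacy analysis cannot evade the bound. The conclusion does not depend on $G$.

The integral in (2) says that all possible variances share one budget. To see why, consider the expected log normalising constant of (1). Up to a negligible term, applying $\Delta_\theta-2\partial_v$ to it gives the Fisher information of the draw about a common shift of the records. The Laplacian averages out over $\theta$. The derivative in $v$ integrates to a difference, and privacy bounds that difference.

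**An optimal loss.** Let $z=(\mu,u)$, let $f_z$ be the $N(\mu,uI_d)$ density, and estimate $\theta$ by the drawn $\mu$. For a weight function $\omega\ge0$, put

$$\ell_\omega(x,z)=-\int_0^{f_z(x)}\frac{\omega(t)}t\,dt+\int_{\mathbb R^d}\int_0^{f_z(y)}\omega(t)\,dt\,dy.\tag{3}$$

If all $f_z\le M$, the draw is $(\epsilon,0)$-DP whenever $\int_0^M\omega(t)\,dt/t\le\epsilon/2$.

*βD-Bayes* takes $\omega(t)=wt^{\beta-1}$ and a variance floor $u\ge s^2$. Then $M=(2\pi s^2)^{-d/2}$, and the calibration of [1, Theorem 1] is $\epsilon=2wM^{\beta-1}/(\beta-1)$. That paper uses $w=1$. We allow any $w>0$, which amounts to choosing the units of the data.

The *clipped loss* spreads its sensitivity evenly over a range of log-densities. For $t_1<t_2$ with $t_2>0$, take $\omega(t)=w\mathbf 1\{f_-<t<f_+\}$, where

$$f_-=(2\pi\kappa)^{-d/2}e^{-t_2/2},\qquad f_+=(2\pi)^{-d/2}e^{-t_1/2},\qquad w=\frac{\epsilon}{d\log\kappa+t_2-t_1}.$$

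Let $\bar f_z$ be $f_z$ clipped to $[f_-,f_+]$. Up to a constant, (3) becomes

$$\ell(x,z)=w\Big\{-\log\bar f_z(x)+\int(\bar f_z-f_-)\Big\}.\tag{4}$$

In the rest of this section, $u$ ranges over a compact subinterval of $(0,\infty)$ with $[1,\kappa]$ in its interior, and the prior has a continuous positive density. If $\kappa=1$, one may instead fix $u=1$.

**Lemma 1** (Asymptotic variance). *Both losses are regular. With $Q\sim\chi^2_{d+2}$ and $W=\omega\big((2\pi v)^{-d/2}e^{-Q/2}\big)$, both give*

$$\rho(\theta,v)=\frac{EW^2}{(EW)^2}+\frac1{EW}.$$

**Theorem 2** (Upper bound). *A draw with the clipped loss is $(\epsilon,0)$-DP and satisfies*

$$\rho\le\frac{1+(d\log\kappa+t_2-t_1)/\epsilon}{P(t_1<\chi^2_{d+2}<t_2)}.$$

**Corollary 1** (Optimal inefficiency). *Let $\rho^\star$ be the infimum of $\rho$ over OPS estimators based on $(\epsilon,0)$-DP draws with regular losses. Then*

$$1+\Lambda/\epsilon\le\rho^\star\le2+6\Lambda/\epsilon.$$

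*Moreover, $\rho^\star\sim\Lambda/\epsilon$ in each of the following limits, with the other parameters fixed: (a) $d\to\infty$; (b) $\kappa\to\infty$; (c) $\epsilon\to0$ with $\kappa=1$.*

**Proposition 1** (Efficiency of βD-Bayes). *Under the calibration above, every choice of $\beta>1$ and variance floor gives*

$$\rho\ge1+e\,d(1+\log\kappa)/\epsilon.$$

*The infimum over these choices is at most $4+e\{d(1+\log\kappa)+2\}/\epsilon$.*

With known variance, βD-Bayes can therefore be improved by a factor asymptotic to $e\sqrt d/(2\sqrt\pi)$. Over a very wide range of variances it is nearly optimal, since the possible gain tends to $e$.

**Remark 1** (The variance floor). For regular losses, the dependence on a variance floor cannot be removed by changing the divergence. A ceiling matters equally: no such estimator has bounded inefficiency over $v\in[1,\infty)$.

Creating a floor by adding $N(0,s^2I_d)$ noise to each record, as suggested in [1], does not help if the draw is $(\epsilon,0)$-DP in the noisy records. Rescale and apply (2) to the variances $v+s^2$, with $r=\rho v/(v+s^2)$. Since $r-1\le(\rho-1)v/(v+s^2)$, we again obtain $\rho\ge1+\Lambda/\epsilon$.

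## 4 Extending the bounds to finite samples and several draws

**Finite samples.** Condition 1 alone gives a bound at every sample size. For $R>0$, let $\epsilon_R=\epsilon+33\kappa dG/R$ and

$$\Gamma=\max\Big\{\frac{c_d}{\epsilon_R+c_dG^2/d},\ \frac{d\log\kappa}{\epsilon_R+(\kappa-1)G^2}\Big\}.$$

**Theorem 3** (Finite-sample lower bound). *Fix $n$. If the loss is $G$-Lipschitz in the data and the draw is $(\epsilon,0)$-DP, then every OPS estimator satisfies*

$$\sup_{\theta\in[-R,R]^d,\ v\in[1,\kappa]}\frac{nE|\hat\theta-\theta|^2}{dv}\ \ge\ \Big(\frac1{1+\Gamma}+\frac{\pi^2\kappa}{nR^2}\Big)^{-1}.$$

**Theorem 4** (Sample complexity). *Let $\epsilon,\alpha\in(0,1]$, $\kappa\in[1,2]$ and $R\ge7d/\sqrt\epsilon$. Let $n^\star$ be the least $n$ at which some $(\epsilon,0)$-DP draw with a $\sqrt\epsilon$-Lipschitz loss yields an OPS estimator with $E|\hat\theta-\theta|^2\le\alpha^2$ on $[-R,R]^d\times[1,\kappa]$. For an absolute constant $C$,*

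$$\frac{d\Lambda}{32\,\epsilon\alpha^2}\le n^\star\le C\,\frac{d\Lambda}{\epsilon\alpha^2}\log^2\frac R\alpha.$$

Here $d\Lambda$ has order $d^{3/2}$ for $\kappa=1$ and order $d^2$ for $\kappa=2$. The βD loss with floor one has $G=\frac\epsilon2\sqrt{(\beta-1)/e}$, so it is covered whenever $\beta\le1+4e/\epsilon$.

**Dividing the budget.** Suppose we release $k$ independent draws from posteriors chosen in advance, where $k$ may grow with $n$. Let their losses be $w_j\ell_j$, with $w_j\ge0$, $\sum_jw_j\le1$ and all $\ell_j$ from one regular family. Together the draws are one draw from (1), with the product prior and the loss $\sum_jw_j\ell_j(x,z_j)$. Convex hulls in $L^2$ preserve relative compactness, so this loss is regular. If the joint release is $(\epsilon,0)$-DP, Theorem 1 applies unchanged.

## 5 Numerical comparison

Table 2 evaluates the bounds. The entries come from the formulas above, without simulation.

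**Table 2.** Inefficiency at $\epsilon=1$.

| $d$ | $\kappa$ | Any regular loss | Clipped loss | $(t_1,t_2)$ | βD-Bayes |
|---|---|---|---|---|---|
| 1 | $10^4$ | $\ge10.2$ | $\le18.4$ | $(0,5)$ | $\ge28.7$ |
| 100 | 1 | $\ge36.5$ | $\le40$ | $(95,105)$ | $\ge272$ |
| 100 | 4 | $\ge139$ | $\le206$ | $(75,130)$ | $\ge649$ |

## 6 Discussion

Both terms of $\Lambda$ measure a range of log-densities. The term $\sqrt d$ is the order of the fluctuation of the log-density at a typical observation. The term $d\log\kappa$ is twice the range of entropies in the model. The clipped loss pays for these ranges through its sensitivity, and Theorem 1 shows that no regular loss can pay much less.

Our results concern exact draws, additive losses and pure DP. Theorem 1 makes no claim about discontinuous losses, or losses that become rougher as $n$ grows, and Theorem 3 weakens as $G$ increases. Outside the three limits of Corollary 1, the exact value of $\rho^\star$ remains open.

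## References

[1] J. Jewson, S. Ghalebikesabi, C. Holmes. Differentially private statistical inference through β-divergence one posterior sampling. NeurIPS, 2023.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[4] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

[5] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa, B. Rubinstein. Bayesian differential privacy through posterior sampling. arXiv:1306.1066.

[6] P. Bissiri, C. Holmes, S. Walker. A general framework for updating belief distributions. JRSS B, 2016.

[7] J. Foulds, J. Geumlek, M. Welling, K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. UAI, 2016.

[8] J. Awan, A. Kenney, M. Reimherr, A. Slavković. Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. ICML, 2019.

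[9] Y.-W. Chen, Y. H. Cho, J. Awan. Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.

[10] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC, 2011.

[11] S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC, 2022.

[12] M. Reimherr, J. Awan. KNG: the K-norm gradient mechanism. NeurIPS, 2019.

[13] A. Ganesh, A. Thakurta, J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585.

[14] K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. NeurIPS, 2016.

[15] R. Zhou, F. Liu. On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573.

[16] S. Eguchi, Y. Kano. Robustifying maximum likelihood estimation. Technical report, Institute of Statistical Mathematics, 2001.

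[17] A. Basu, I. Harris, N. Hjort, M. Jones. Robust and efficient estimation by minimising a density power divergence. Biometrika, 1998.

[18] J. Hartline, Y. Li, L. Shan, Y. Wu. Optimization of scoring rules. arXiv:2007.02905.

[19] Y. Chen, F.-Y. Yu. Optimal scoring rule design under partial knowledge. arXiv:2107.07420.

[20] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[21] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[22] G. Aminian, Y. Bu, L. Toni, M. Rodrigues, G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. NeurIPS, 2021.

[23] V. Chernozhukov, H. Hong. An MCMC approach to classical estimation. Journal of Econometrics, 2003.

[24] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

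[25] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Definitions and proofs

### A.1 Notation

Any randomisation in the estimator can be included in $z$, so we take $\hat\theta=\hat\theta(Z)$. Moving a factor into the prior, we may assume $\ell(0,z)=0$ in the lower bounds. Define

$$F(x)=\log\int e^{-\sum_i\ell(x_i,z)}\Pi(dz),\qquad q(z\mid x)=e^{-\sum_i\ell(x_i,z)-F(x)}.$$

Under Condition 1, $F$ is $G$-Lipschitz in each record, and $\nabla_iF=-\int\nabla_x\ell(x_i,z)\,q\,d\Pi$. Derivatives in the data are weak derivatives. Put

$$a_i=\nabla_i\log q=-\nabla_x\ell(x_i,z)-\nabla_iF,\qquad A=\sum_ia_i.$$

Given the data, $a_i$ has posterior mean zero and second moment at most $G^2$.

For the lower bounds, draw $\theta$ from the density $\lambda(\theta)=\prod_kR^{-1}\cos^2(\pi\theta_k/2R)$ on $[-R,R]^d$. Its score $L=\nabla\log\lambda$ has mean zero and covariance $(\pi/R)^2I_d$. Consequently,

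$$\|\lambda(\cdot+t)-\lambda\|_1\le E|t\cdot L|\le\pi|t|/R.\tag{5}$$

Write $X_i=\theta+\sqrt v\,\xi_i$ and $U=\sqrt{n/v}\,(\hat\theta-\theta)$. Averaging over $(\theta,X,Z)$ at fixed $v$, set

$$j(v)=\frac vnE|A|^2,\qquad V(v)=E|a_1|^2\le G^2.$$

Stirling's formula gives $2\sqrt{\pi d}\le c_d\le2\sqrt{\pi d}\,e^{1/(6d)}\le4.2\sqrt d$.

### A.2 The information in one private draw

Throughout this subsection, Condition 1 holds and the draw is $(\epsilon,0)$-DP.

**Lemma 2** (Information inequality). *For all $T>0$,*

$$d\,P(|U|<T)^2\le E\min\{T^2,|U|^2\}\ \Big(\frac{j(v)}{d+j(v)}+\frac{\pi^2v}{nR^2}\Big).$$

*Proof.* Let $\psi$ be the projection onto the centred ball of radius $T$. Then $\operatorname{div}\psi\ge d\,\mathbf 1\{|\cdot|<T\}$ almost everywhere. Put $S=v^{-1/2}\sum_i\xi_i$.

The log joint density of $(\theta,X,Z)$ has gradient $L+S$ in $\theta$. The sum of its gradients in $x_1,\dots,x_n$ is $A-S$. Since $U$ depends only on $(\theta,Z)$, integration by parts in $\theta$ and in the records gives, respectively,

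$$E[\psi(U)\cdot(L+S)]=\sqrt{n/v}\;E\operatorname{div}\psi(U),\qquad E[\psi(U)\cdot(A-S)]=0.$$

We may therefore replace $S$ by $tS+(1-t)A$ in the first identity. The vectors $L,S,A$ are orthogonal in $L^2$, because $E[S\mid\theta]=0$ and $E[A\mid\theta,X]=0$. By Cauchy–Schwarz,

$$\frac nv\{E\operatorname{div}\psi(U)\}^2\le E|\psi(U)|^2\Big[\frac{\pi^2d}{R^2}+\frac nv\{t^2d+(1-t)^2j\}\Big].$$

Take $t=j/(d+j)$. ∎

Next we bound the normalising constant using privacy. For $y\in(\mathbb R^d)^{n-1}$, let $y+\theta$ denote the shift of every record by $\theta$. For $x\in\mathbb R^d$, define

$$k_y(x)=-\int F(x+\theta,\,y+\theta)\,\lambda(\theta)\,d\theta.$$

**Lemma 3** (Privacy bound). *If the laws of $Y$ and $Y'$ are symmetric about zero, with finite second moments, then for every $y$,*

$$Ek_y(Y)-Ek_y(Y')\le\frac12\Big\{\epsilon+\frac{\pi G}R\big(E|Y|^2+E|Y'|^2\big)\Big\}.$$

*Proof.* Fix records $x,x'$. Let $\delta(z)=\ell(x',z)-\ell(x,z)$ and $D_y=F(x,y)-F(x',y)$. The log ratio of the two posteriors is $\delta-D_y$, so $|\delta-D_y|\le\epsilon$ holds $\Pi$-almost everywhere. For any other $y'$ we have $e^{D_{y'}}=\int e^{\delta}q(z\mid x',y')\,d\Pi$. Hence

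$$|D_y-D_{y'}|\le\epsilon\qquad\text{for all }x,x',y,y'.\tag{6}$$

Now put $t=x+x'$ and

$$h(\theta)=F(x+\theta,\,y+\theta+t)-F(x'+\theta,\,y+\theta+t).$$

By (6), $k_y(x)-k_y(x')\le\epsilon-\int h\lambda$. Direct substitution gives $k_y(-x)-k_y(-x')=\int h(\theta-t)\lambda(\theta)\,d\theta$. Add these two relations and use $|h|\le G|x-x'|$ together with (5):

$$k_y(x)+k_y(-x)-k_y(x')-k_y(-x')\le\epsilon+\frac{\pi G}R|x-x'|\,|x+x'|.$$

Finally, $|x-x'||x+x'|\le|x|^2+|x'|^2$. Substitute $(Y,Y')$ and take expectations. ∎

**Lemma 4** (Information budget). *For every $v\in[1,\kappa]$,*

$$j(v)\le\frac d{c_d}\epsilon_R+vV(v),\qquad\text{and}\qquad\int_1^\kappa j(v)\frac{\mathrm dv}v\le\epsilon_R+\int_1^\kappa V(v)\,\mathrm dv.$$

*Proof. Step 1: an identity.* Let $m(\theta)=E_\theta\nabla_1F=v^{-1/2}E_\theta[\xi_1F]$, so that $|m|\le G$. Differentiating the Gaussian density of the data gives

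$$v\operatorname{div}m=E_\theta[(|\xi_1|^2-d)F]+(n-1)E_\theta[(\xi_1\cdot\xi_2)F].$$

The last term is absent if $n=1$. Otherwise $\nabla_1F$ is Lipschitz in $x_2$, and its divergence in $x_2$ is

$$-\int\nabla_x\ell(x_1,z)\cdot a_2\;q\,d\Pi=\int a_1\cdot a_2\;q\,d\Pi.$$

Two Gaussian integrations by parts thus give $E_\theta[(\xi_1\cdot\xi_2)F]=vE_\theta[a_1\cdot a_2]$. By exchangeability, $E|A|^2=nE|a_1|^2+n(n-1)E[a_1\cdot a_2]$. Setting $b(v)=-E[(|\xi_1|^2-d)F]$, we obtain

$$j(v)=b(v)+vV(v)+vE\operatorname{div}m\ \le\ b(v)+vV(v)+\frac{\pi vG\sqrt d}R,\tag{7}$$

because $E\operatorname{div}m=-E[L\cdot m]$.

*Step 2: one variance.* The identity $(tg_d(t))'=(d-t)g_d(t)/2$ gives

$$E(\chi_d^2-d)_+=E(\chi_d^2-d)_-=\frac{2d}{c_d},\qquad E[\chi_d^2(\chi_d^2-d)_+]\le\frac{2d^2}{c_d}+2d.$$

Let $\xi_\pm$ have densities proportional to $(|\xi|^2-d)_\pm$ with respect to $N(0,I_d)$. Both laws are symmetric, with $E|\xi_+|^2\le d+c_d$ and $E|\xi_-|^2\le d$. Conditioning on $y=\sqrt v(\xi_2,\dots,\xi_n)$ and applying Lemma 3,

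$$b(v)=\frac{2d}{c_d}E\big[k_y(\sqrt v\,\xi_+)-k_y(\sqrt v\,\xi_-)\big]\le\frac d{c_d}\Big\{\epsilon+\frac{\pi vG}R(2d+c_d)\Big\}.$$

Since $\pi(2d+c_d+c_d/\sqrt d)\le33d$, the first claim follows from (7).

*Step 3: all variances.* Let $\Psi(v)=EF$. Differentiating the Gaussian density in $v$ gives $b(v)=-2v\Psi'(v)/n$. Raise the variances of the records from $1$ to $\kappa$, one record at a time. As $F$ is symmetric in the records, Lemma 3 applies at each of the $n$ steps. Hence

$$\int_1^\kappa b(v)\frac{\mathrm dv}v=\frac2n\{\Psi(1)-\Psi(\kappa)\}\le\epsilon+\frac{\pi G(\kappa+1)d}R.$$

Integrating the last term of (7) against $\mathrm dv/v$ adds $\pi G\sqrt d(\kappa-1)/R$. The total is at most $\epsilon_R$. ∎

**Lemma 5** (The diagonal term vanishes). *If Condition 2 also holds, then $V(v)\to0$ as $n\to\infty$, for every $v$.*

*Proof.* By dominated convergence it suffices to work at fixed $\theta$. Let $P=N(\theta,vI_d)$, and let $P_n$ be the empirical measure. Draw $Z,Z'$ independently from the posterior, and put $h=\ell(\cdot,Z)-\ell(\cdot,Z')$.

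If the posterior is computed with a fresh copy in place of $X_1$, the conditional density of $(Z,Z')$ changes by a factor between $e^{-2\epsilon}$ and $e^{2\epsilon}$. Therefore

$$E|a_1|^2=\tfrac12E|\nabla h(X_1)|^2\le\tfrac12e^{2\epsilon}E\|\nabla h\|^2_{L^2(P)}.\tag{8}$$

We first show that $E\operatorname{Var}_Ph\to0$. Let $X_1'\sim P$ be independent of everything else, and put $\delta(z)=\ell(X_1',z)-\ell(X_1,z)$. Write $\langle\cdot\rangle_s$ and $\operatorname{Var}_s$ for the mean and variance under the posterior tilted by $e^{-s\delta}$. At $s=1$ this is the posterior with $X_1'$ in place of $X_1$. By privacy, the essential range of $\delta$ has length at most $2\epsilon$, so

$$\langle\delta\rangle_0-\langle\delta\rangle_1=\int_0^1\operatorname{Var}_s\delta\,ds\ge e^{-2\epsilon}\operatorname{Var}_0\delta.$$

By exchangeability, the left side has expectation

$$2E[(P-P_n)\ell(\cdot,Z)]\le2G\,E\mathcal W_1(P,P_n)\to0,$$

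where $\mathcal W_1$ is the Wasserstein distance. The replacement argument used for (8) also gives

$$E\operatorname{Var}_0\delta=\tfrac12E\{h(X_1')-h(X_1)\}^2\ge e^{-2\epsilon}E\operatorname{Var}_Ph.$$

Thus $E\operatorname{Var}_Ph\to0$.

Next, for every $\eta>0$ there is $C_\eta$ such that every difference $h$ of two losses in the family satisfies

$$\|\nabla h\|^2_{L^2(P)}\le\eta+C_\eta\operatorname{Var}_Ph.\tag{9}$$

Otherwise, some sequence $h_k$ has $\operatorname{Var}_Ph_k\to0$ and $\|\nabla h_k\|_{L^2(P)}^2>\eta$. The gradients are bounded and $P$ is equivalent to $N(0,I_d)$, so Condition 2 gives a subsequence of gradients converging in $L^2(P)$. Since $h_k-Ph_k\to0$ in $L^2_{\rm loc}$, their limit is zero as a distribution. This is a contradiction.

Combine (8) and (9), let $n\to\infty$, and then let $\eta\to0$. ∎

### A.3 Proofs

#### A.3.1 Proof of Theorem 1

Fix $R$, and fix $v$ with $r(v)<\infty$. The reverse Fatou lemma, applied to $\theta\sim\lambda$, gives

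$$\limsup_nE\min\{T^2,|U|^2\}\le d\,r(v).$$

Hence $\limsup_nP(|U|\ge T)\le d\,r(v)/T^2$. Letting $n\to\infty$ and then $T\to\infty$ in Lemma 2, we obtain

$$r(v)\,\liminf_n\frac{j(v)}{d+j(v)}\ge1.\tag{10}$$

Lemmas 4 and 5 give $\limsup_nj(v)\le d\epsilon_R/c_d$. Thus $r(v)\ge1+c_d/\epsilon_R>1$.

Inequality (10) now yields $\liminf_nj(v)\ge d/(r(v)-1)$, which also holds trivially where $r(v)=\infty$. By Fatou's lemma and Lemma 4,

$$\int_1^\kappa\frac d{r(v)-1}\frac{\mathrm dv}v\le\epsilon_R+\limsup_n\int_1^\kappa V(v)\,\mathrm dv=\epsilon_R.$$

The last equality uses Lemma 5 and $V\le G^2$. Let $R\to\infty$ to obtain (2). The final claim is the case $r\equiv\rho$. ∎

#### A.3.2 Proof of Lemma 1

*Regularity.* The gradient $\nabla_x\ell_\omega=\omega(f_z(x))(x-\mu)/u$ is uniformly bounded. As an element of $L^2(N(0,I_d))$, it is continuous in $z$ and tends to zero as $|\mu|\to\infty$. This gives both conditions.

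*Population loss.* Let $z_0=(\theta,v)$, $f_0=f_{z_0}$ and $\sigma_z=\nabla_z\log f_z$. The excess expected loss is

$$\mathcal E(z)=\int\int_{f_0(x)}^{f_z(x)}\omega(t)\Big(1-\frac{f_0(x)}t\Big)dt\,dx.$$

The inner integral is non-negative. On the non-empty open set where $\omega(f_0)>0$, it is positive unless $f_z(x)=f_0(x)$. So $\mathcal E(z)>0$ for $z\ne z_0$, and Fatou's lemma gives $\liminf_{|\mu|\to\infty}\mathcal E>0$. By continuity, $\mathcal E$ is bounded away from zero outside each neighbourhood of $z_0$. By dominated convergence,

$$\nabla\mathcal E(z)=\int\omega(f_z)\,\sigma_z\,(f_z-f_0)=H(z-z_0)+o(|z-z_0|),$$

where $H=E[\omega(f_0)\sigma_{z_0}\sigma_{z_0}^\top]$ is positive definite.

*Limit law.* We use two standard facts [25, Sections 2.5, 2.6 and 2.10]. Bounded VC-subgraph classes satisfy the uniform law of large numbers. Products of two VC-subgraph classes are Donsker when the product of their envelopes is square integrable.

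Up to a term free of $x$, the loss is bounded and is a fixed monotone function of the quadratic $\log f_z(x)$. The first fact therefore applies, and the posterior concentrates at $z_0$.

Up to terms free of $x$, the components of $\nabla_z\ell_\omega$ are quadratics multiplied by $f_z^{\beta-1}$ or by the indicator of an annulus. They are Donsker for $z$ near $z_0$, and they are $L^2$-continuous in $z$. Put

$$B_n(h)=\sum_i\{\ell_\omega(X_i,z_0+h/\sqrt n)-\ell_\omega(X_i,z_0)\},\qquad \zeta_n=n^{-1/2}\sum_i\nabla_z\ell_\omega(X_i,z_0).$$

Integrating the gradient along segments gives

$$B_n(h)=h\cdot\zeta_n+\tfrac12h^\top Hh+o_P(1)$$

uniformly for bounded $h$. It also gives $B_n(h)\ge c|h|^2-O_P(1)|h|$ uniformly for $|h|\le c\sqrt n$, for some $c>0$. Hence the posterior of $h$ is within $o_P(1)$ of $N(-H^{-1}\zeta_n,H^{-1})$ in total variation. With $K=\operatorname{Cov}\nabla_z\ell_\omega(X,z_0)$, it follows that

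$$\sqrt n(Z-z_0)\Rightarrow N(0,\ H^{-1}KH^{-1}+H^{-1}).$$

By symmetry, $H$ is block diagonal in $(\mu,u)$. The second term of (3) does not depend on $\mu$, and $tg_d(t)=d\,g_{d+2}(t)$. The $\mu$-blocks of $H$ and $K$ are therefore $(EW/v)I_d$ and $(EW^2/v)I_d$. ∎

#### A.3.3 Proof of Theorem 2 and Corollary 1

The sensitivity is at most $w\log(f_+/f_-)=\epsilon/2$, which gives privacy. In Lemma 1, $W$ is $w$ times the indicator of

$$t_1-d\log v<Q<t_2+d\log(\kappa/v).$$

This event contains $\{t_1<Q<t_2\}$. If $p$ is its probability, then $\rho(\theta,v)=(1+1/w)/p$. This proves the theorem.

The lower bound in the corollary is Theorem 1. For the upper bound, take $t_{1,2}=d+2\mp2\sqrt{d+2}$. Chebyshev's inequality gives $P(t_1<Q<t_2)\ge1/2$, and $t_2-t_1\le2c_d$. Hence $\rho\le2+6\Lambda/\epsilon$.

For the three limits, choose the interval as follows.

- **(a), $\kappa>1$.** Take $t_{1,2}=d\mp d^{3/4}$. The probability tends to one and the length is $o(d)$.
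- **(a), $\kappa=1$.** Take $t_{1,2}=d\mp\eta\sqrt d$. The central limit theorem gives $\limsup_d\epsilon\rho^\star/\sqrt d\le2\eta/P(|N(0,2)|<\eta)$. This tends to $2\sqrt\pi$ as $\eta\to0$.
- **(b).** Take $(t_1,t_2)=(0,\sqrt{\log\kappa})$. The probability tends to one and the length is $o(\log\kappa)$.
- **(c).** Take $t_{1,2}=d\mp\eta$. Let $\epsilon\to0$ and then $\eta\to0$, using $g_{d+2}(d)=g_d(d)$. ∎

#### A.3.4 Proof of Proposition 1

Let $\gamma=\beta-1$. The calibration gives $W=\frac{\epsilon\gamma}2(s^2/v)^{d\gamma/2}e^{-\gamma Q/2}$. The expression in Lemma 1 is largest at $v=\kappa$, so

$$\rho=\Big(1+\frac{\gamma^2}{1+2\gamma}\Big)^{d/2+1}+\frac{2}{\epsilon\gamma}(1+\gamma)^{d/2+1}\Big(\frac\kappa{s^2}\Big)^{d\gamma/2}.$$

Put $D=d(1+\log\kappa)$ and $y=\gamma/(1+\gamma)$. We have $s\le1$ and $y\le\log(1+\gamma)\le\gamma$. The second term is therefore at least $2e^{yD/2}/(\epsilon y)\ge eD/\epsilon$. The first term is at least one.

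Conversely, take $\gamma=2/D\le2$ and let $s\to1$. The second term becomes at most $2e(1+\gamma)/(\epsilon\gamma)=e(D+2)/\epsilon$. Since $\gamma d/2\le1$, the first term is at most $\exp\{\gamma(1+\gamma)/(1+2\gamma)\}\le e^{6/5}<4$. ∎

#### A.3.5 Proof of Theorem 3

Use $V\le G^2$ in Lemma 4. Its first inequality at $v=1$, together with its second inequality when $\kappa>1$, gives $\inf_vj(v)\le d/\Gamma$. Let $T\to\infty$ in Lemma 2, and bound the average over $\theta$ by the supremum. ∎

#### A.3.6 Proof of Theorem 4

*Lower bound.* With $G=\sqrt\epsilon$ we have $\epsilon_R\le11\epsilon$, and so $\Gamma\ge\Lambda/(16\epsilon)$. Theorem 3 gives

$$\frac d{n\alpha^2}\le\frac{16\epsilon}\Lambda+\frac{2\pi^2}{49n}\le\frac{16\epsilon}\Lambda+\frac d{2n\alpha^2}.$$

Rearranging proves the claim.

*Upper bound.* Below, $C$ denotes absolute constants. Choose $\tau=C\sqrt d\log(2/\alpha)\ge\sqrt d$ so that

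$$P(|\chi^2_d-d|>\tau/2)+e^{-\tau/4}\le\alpha/16.$$

Use the loss (4) with $t_{1,2}=d\mp\tau$, and the uniform prior on $[-R,R]^d\times[1,\kappa]$. Then $w\le1/2$, and the draw is $(\epsilon,0)$-DP as before. The squared Lipschitz constant is at most $w^2(d+\tau+d\log\kappa)\le\epsilon$.

Write $r_z=\ell(\cdot,z)-\ell(\cdot,z_0)$ and $\mathcal H^2(z)=\int(\bar f_z^{1/2}-\bar f_0^{1/2})^2$. The function $(\bar f_z/\bar f_0)^{1/2}-1$ is non-negative where $f_0<\bar f_0$, and non-positive where $f_0>\bar f_0$. Therefore

$$E(\bar f_z/\bar f_0)^{1/2}\le1+\int\{(\bar f_z\bar f_0)^{1/2}-\bar f_0\}.$$

Including the correction term of (4), we get $Ee^{-r_z/(2w)}\le e^{-\mathcal H^2(z)/2}$. Since $2w\le1$, Jensen's inequality gives

$$Ee^{-r_z}\le e^{-w\mathcal H^2(z)}.\tag{11}$$

Suppose that $|\mu-\theta|\ge\alpha/2$. Consider the half-space containing $\theta$ whose boundary passes through $\mu$ and is orthogonal to $\mu-\theta$. It has probability $1/2$ under $f_z$. Since $v\le2$, it has probability at least $1/2+\alpha/8$ under $f_0$.

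On the shell $\mathcal S=\{x:\big||x-\theta|^2/v-d\big|\le\tau/2\}$, we have $\bar f_0=f_0$ and $\bar f_z\le f_z+f_-\le f_z+e^{-\tau/4}f_0$. The choice of $\tau$ and Cauchy–Schwarz now give

$$\frac\alpha8\le\frac\alpha{16}+\int_{\mathcal S}(f_0-\bar f_z)_+\le\frac\alpha{16}+2\mathcal H(z).$$

Thus $\mathcal H(z)\ge\alpha/32$.

Every partial derivative of $\ell$ in $z$ is bounded by $2d+\tau$. So $|\sum_ir_z(X_i)|\le1$ whenever $|z-z_0|_\infty\le\{n(d+1)(2d+\tau)\}^{-1}$. For every data set it follows that

$$\int e^{-\sum_ir_z(X_i)}\,\Pi(dz)\ge e^{-Cd\log(2nd\tau R)}.$$

Use this for the denominator of the posterior, and (11) for its numerator on $\{|\mu-\theta|\ge\alpha/2\}$. We obtain

$$E|\hat\theta-\theta|^2\le\frac{\alpha^2}4+4dR^2\exp\Big\{Cd\log(2nd\tau R)-\frac{nw\alpha^2}{1024}\Big\}.$$

Finally, $1/w\le C\Lambda\log(2/\alpha)/\epsilon$, and both $d$ and $1/\epsilon$ are at most $R^2$. The right side is therefore at most $\alpha^2$ when $n$ is a sufficiently large absolute multiple of $d\Lambda\log^2(R/\alpha)/(\epsilon\alpha^2)$. ∎
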